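# The Critical Subsampling Rate for Wiener and Hermite Homogenization Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slow variable forced by a nonlinear function of a fast fractional Ornstein–Uhlenbeck process homogenizes to a Wiener or a Hermite process. We determine how finely it can be sampled before the sample can be told apart from a sample of the limit. Let $\varepsilon$ be the scale separation and $\varepsilon^\alpha$ the sampling step. For a Hermite polynomial of any order $m\ge2$ and any Hurst parameter, we find an explicit exponent $\alpha_c$ such that the total variation distance between the two samples tends to $0$ if $\alpha<\alpha_c$ and to $1$ if $\alpha>\alpha_c$. Below $\alpha_c$, every estimator, test and confidence set designed for the limit keeps its asymptotic law on multiscale data. We also give a range of equivalence for arbitrary polynomials, optimal when the limit is a Wiener process, and extend the results to one-dimensional equations with drift and multiplicative noise.

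## 1 Introduction

This article is about the total variation distance

$$d_{\varepsilon,\delta}=d_{TV}\big((X^\varepsilon_{i\delta})_{1\le i\le N},\,(X_{i\delta})_{1\le i\le N}\big),\qquad N=1/\delta\in\mathbb N,$$

between a sample of a slow variable and a sample of its homogenized limit. The slow variable is

$$X^\varepsilon_t=s_\varepsilon\int_0^tG(Y_{u/\varepsilon})\,du,\qquad dY_t=-Y_t\,dt+\sigma_H\,dB^H_t .$$

Here $B^H$ is a fractional Brownian motion with $H\in(0,1)$, the process $Y$ is stationary with variance one, and $G=\sum_{q=m}^Mc_qH_q$ is a polynomial of Hermite rank $m\ge2$. Put

$$a=2-2H,\qquad H^*=1-\tfrac{ma}2,\qquad H'=H^*\vee\tfrac12,\qquad \beta=|2H^*-1|.$$

We take $s_\varepsilon=\varepsilon^{H'-1}$ if $H^*\neq1/2$, and $s_\varepsilon=(\varepsilon|\log\varepsilon|)^{-1/2}$ if $H^*=1/2$. Then $X^\varepsilon$ converges weakly in $C[0,1]$ to a process $X$ with $\mathbb EX_1^2=C>0$ [8, 12, 20]. The limit is a multiple of a Wiener process if $H^*\le1/2$, and of the Hermite process of order $m$ and index $H^*$ otherwise.

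The motivation is plug-in inference: a procedure is designed for $X$ and then applied to observations of $X^\varepsilon$. Pavliotis and Stuart [19] showed that this requires subsampling, and admissible rates have since been worked out for particular estimators, for instance in [2]. For the present model with $G=c_mH_m$, Alonso-Martin [1] proves that the renormalized quadratic variation is consistent when $H^*\ne1/2$ and $\varepsilon\ll\delta\ll1$. That paper also obtains Rosenblatt fluctuations when $H^*>1/2$, and leaves the central limit theorem open.

The distance $d_{\varepsilon,\delta}$ answers the question for all procedures at once. If it tends to $0$, the two samples can be coupled so that they coincide with probability tending to one. If it tends to $1$, some test rejects the homogenized model with vanishing error probabilities.

Let $\pi_m=1$ for even $m$ and $\pi_m=2$ for odd $m$, let $\gamma=\frac12\vee(1-2a)$, and define

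$$\theta_c=\begin{cases}2\beta,&H^*\ge1/2,\\[2pt] \min\{2\beta,\ \pi_m,\ 2a/\gamma\},&H^*<1/2,\end{cases}\qquad\quad\alpha_c=\frac{\theta_c}{1+\theta_c}.$$

**Theorem 1.1.** *Let $G=c_mH_m$ with $m\ge2$, let $H\in(0,1)$, and let $\delta\asymp\varepsilon^\alpha$ with $\alpha\in(0,1)$. Then*

$$\lim_{\varepsilon\to0}d_{\varepsilon,\delta}=\begin{cases}0,&\alpha<\alpha_c,\\1,&\alpha>\alpha_c.\end{cases}$$

For Hermite limits this gives $\alpha_c=(4H^*-2)/(4H^*-1)$. For Wiener limits three effects compete:

- $2\beta$ comes from the error in the variance of an increment.
- $\pi_m$ comes from its skewness or kurtosis.
- $2a/\gamma$ comes from correlations between squared increments, since the slow modes of $Y$ act as a hidden volatility.

Each effect can be the decisive one. For $m=10$ and $H=0.9$ it is the third, and $\alpha_c=2/5$. At $H^*=1/2$ we have $\alpha_c=0$, and we show that the transition occurs at $N\asymp(|\log\varepsilon|/\log|\log\varepsilon|)^2$.

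A particular estimator may remain valid beyond $\alpha_c$. The Rosenblatt limit in [1] is stated for $\alpha<\beta/(\beta+a)$, which exceeds $\alpha_c=\beta/(\beta+\frac12)$.

The closest earlier result that we know is due to Konakov, Mammen and Woerner [14], who compare a subsampled Markov chain with its diffusion limit in total variation; see also [11]. Their argument uses transition densities, which are not available here. For functionals of Gaussian processes, total variation bounds are known in fixed dimension, for normal limits [16, 17] and for Hermite limits [6]. Gaussian approximations in high dimension, for other distances, are given in [4]. Theorem 1.1 needs the sharp dependence on a growing dimension, under long memory and with a limit that may be non-Gaussian.

The proof gives each sampling interval a part of the noise that no other interval sees. This yields an integration by parts formula that costs only $\sqrt N$. For Hermite limits we then differentiate the law of the sample with respect to $\varepsilon$. For Wiener limits we remove the dependence between increments one scale at a time.

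We do not treat $\alpha=\alpha_c$, Hermite rank one, or non-polynomial $G$.

### 1.1 Organization of the article and notation

Section 2 collects the tools. Section 3 proves the singular half of Theorem 1.1, and Sections 4 and 5 prove the other half. In these three sections $G=H_m$, as the factor $c_m$ is irrelevant. Section 6 treats general polynomials, and Section 7 treats random ODEs. Technical proofs are in the appendices.

Put $L=\delta/\varepsilon\ge2$ and $\Delta_i=[(i-1)L,iL]$. The normalized increments are

$$F_i=\delta^{-H'}\big(X^\varepsilon_{i\delta}-X^\varepsilon_{(i-1)\delta}\big)=\frac1n\int_{\Delta_i}G(Y_t)\,dt,$$

where $n=L^{H'}$ if $H^*\ne1/2$ and $n^2=L\log(NL)$ otherwise. Let $\bar F_i$ be the corresponding increments of $X$. Then $d_{\varepsilon,\delta}=d_{TV}(F,\bar F)$, and $\delta\asymp\varepsilon^\alpha$ means $N\asymp L^\theta$ with $\theta=\alpha/(1-\alpha)$.

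We write $A\lesssim B$ if $A\le KB$ with $K$ independent of $N$, $L$ and the running indices. We write $A\lessapprox B$ if a further fixed power of $\log L$ is allowed. Finally, $\langle t\rangle=1+|t|$.

## 2 Preliminaries

### 2.1 Analysis on the Wiener space

For a white noise $W$, let $I_q$ be the multiple integral, $D$ the Malliavin derivative, $D^*$ its adjoint, $\mathcal N=D^*D$ the number operator, and $\|\cdot\|_{k,p}$ the Sobolev norms. A *polynomial* of degree at most $q$ is an element of the sum of the chaoses of order at most $q$. The arguments of a kernel are called its *legs*. We use the following facts, taken from [15, 18] except for (W3), which is from [9].

**(W1)** On polynomials of bounded degree, all the norms $\|\cdot\|_{k,p}$ are equivalent to $\|\cdot\|_2$.

**(W2)** $\|D^*u\|_{k,p}\lesssim\|u\|_{k+1,p}$ for $1<p<\infty$, and $\mathbb E(D^*u)^2\le\mathbb E\|u\|^2+\mathbb E\|Du\|^2$.

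**(W3)** (Carbery–Wright.) A nonzero polynomial $Q$ of degree at most $q$ satisfies $\mathbb P(|Q|\le\eta\|Q\|_2)\le K_q\eta^{1/q}$.

**(W4)** For polynomials $U,F$, put $\Gamma U=\langle DF,D\mathcal N^{-1}(U-\mathbb EU)\rangle$. For $g\in C_b^\infty$ or $g$ polynomial,
$$\mathbb E[Ug(F)]=\mathbb EU\,\mathbb Eg(F)+\mathbb E[\Gamma U\,g'(F)].$$
We write $\mathbb E'$ and $\Gamma'$ when this is applied to part of the noise with the rest frozen.

**(W5)** Let $\xi^u$ be a centred Gaussian vector whose covariance $\Sigma^u$ is $C^1$ in $u$. For smooth $\Phi$ with derivatives of polynomial growth,
$$\partial_u\mathbb E\Phi(\xi^u)=\tfrac12\sum_{s,t}\partial_u\Sigma^u_{st}\,\mathbb E\,\partial_s\partial_t\Phi(\xi^u).$$
We apply this to time integrals by passing to the limit from Riemann sums, after integrating in $u$.

**(W6)** (Diagram formula.) $\mathbb E\prod_jH_{q_j}(Y_{t_j})$ is a sum over loopless multigraphs with degrees $q_j$. Each graph contributes a positive constant times the product of the covariances along its edges.

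Test functions $\phi$ belong to $C_c^\infty(\mathbb R^N)$ and satisfy $|\phi|\le1$. They suffice to compute $d_{TV}$, which is therefore lower semicontinuous under weak convergence.

### 2.2 The fast component

The covariance $\rho$ of $Y$ has spectral density proportional to $|\lambda|^{a-1}/(1+\lambda^2)$ [10]. For $a=1$ this gives $\rho(t)=e^{-|t|}$. For $a<1$ it gives, with $\kappa>0$,

$$\rho(t)=\frac\kappa2\int e^{-|u|}|t-u|^{-a}du\asymp\langle t\rangle^{-a},\qquad \rho(t)=\kappa|t|^{-a}\big(1+O(t^{-2})\big).\tag{2.1}$$

For $a>1$, the function $\rho$ is integrable and each $\rho^q$, $q\ge1$, has an a.e. positive Fourier transform. For $q\ge2$ this transform is positive everywhere.

If $H^*<1/2$, then $C=\sum_qc_q^2q!\int\rho^q$. If $G=H_m$ and $H^*=1/2$, then $C=2m!\kappa^m$. If $G=H_m$ and $H^*>1/2$, the moments of $\bar F$ are given by (W6), integrated over unit intervals, with $\kappa|t|^{-a}$ in place of $\rho$.

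The next representation is in the spirit of the cone construction of [3] and of finite range decompositions [7].

**Lemma 2.1.** *One can realize $Y_t=W(k_t)$, with $W$ a white noise on a space $\mathcal Z$, and attach an interval $J(z)$ to each $z\in\mathcal Z$, so that $k_t(z)=0$ unless $t\in J(z)$, and*

$$\int_{|J(z)|\ge R}|k_s(z)k_t(z)|\,dz\lesssim\big\langle R\vee|s-t|\big\rangle^{-a}\qquad(R\ge0).\tag{2.2}$$

*Proof.* Let $\psi=1_{[0,1]}$ if $a<1$, and $\psi=1_{[0,1/2]}-1_{(1/2,1]}$ otherwise. For $z=(x,\ell,r)\in\mathcal Z=\mathbb R\times(0,\infty)^2$, put

$$J(z)=[x,x+\ell+r],\qquad k_t(z)=c\,\ell^{-1-a/2}e^{-r/2}\int_0^r\psi\Big(\frac{t-x-u}\ell\Big)du .$$

The process $W(k_t)$ is stationary, with spectral density proportional to

$$\int_0^\infty\ell^{-a}|\hat\psi(\ell\lambda)|^2d\ell\int_0^\infty e^{-r}\,\frac{2-2\cos\lambda r}{\lambda^2}\,dr=K\frac{|\lambda|^{a-1}}{1+\lambda^2}.$$

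It therefore has the law of $Y$ for a suitable $c>0$.

Since $\int k_t^2\,dx\lesssim\ell^{-1-a}r^2e^{-r}$, the region $\ell\ge R/2$ contributes $O(R^{-a})$ to $\|k_t\|^2=1$. By the Fourier computation, the region $r\ge R/2$ contributes $K\int_{R/2}^\infty r^{2-a}e^{-r}dr$. Finally, $k_sk_t\neq0$ forces $|J(z)|\ge|s-t|$. Cauchy–Schwarz now gives (2.2). ∎

### 2.3 Integration by parts inside a sampling interval

For an interval $P$, let $\mathcal Z(P)$ be the set of $z$ such that $J(z)$ lies in the interior of $P$. The sets $\mathcal Z(\Delta_i)$ are disjoint, and the noise on $\mathcal Z(\Delta_i)$ affects $F_i$ only. Define

$$V_i=\frac{1_{\mathcal Z(\Delta_i)}DF_i}{\|1_{\mathcal Z(\Delta_i)}DF_i\|^2},\qquad T_iA=D^*(AV_i).$$

**Lemma 2.2.** *Suppose that $H^*\neq1/2$, or that $G=H_m$ and $N\le L$. For all $k,p$, we have $\|V_i\|_{k,p}\lesssim1$ once $L\ge L_0(k,p)$.*

The proof is in Appendix A. Our upper bounds are trivial for bounded $L$, so we assume that $L$ is large.

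Since $\langle DF_j,V_i\rangle=1_{i=j}$, duality and (W2) give

$$\mathbb E[A\,\partial_i\phi(F)]=\mathbb E[T_iA\,\phi(F)],\qquad\|T_iA\|_{k,p}\lesssim\|A\|_{k+1,2p}.\tag{2.3}$$

The fields $A_iV_i$ have disjoint supports, and so do their derivatives. Hence (W2) also gives

$$\Big\|\sum_iT_iA_i\Big\|_2^2\lesssim\sum_i\|A_i\|_{1,4}^2 .\tag{2.4}$$

## 3 Sampling above the critical rate

The following observation spares us any variance computation under the multiscale law.

**Lemma 3.1.** *Let $S$ be polynomial functions on $\mathbb R^N$ of bounded degree, with $\mathbb ES(\bar F)^2\lesssim1$ and $s:=|\mathbb ES(F)|\to\infty$. Then $d_{\varepsilon,\delta}\to1$.*

*Proof.* By Chebyshev's inequality, $\mathbb P(|S(\bar F)|>\sqrt s)\to0$. Since $\|S(F)\|_2\ge s$, (W3) gives $\mathbb P(|S(F)|\le\sqrt s)\to0$. ∎

**Theorem 3.2.** *Let $G=H_m$ and $L\to\infty$. Then $d_{\varepsilon,\delta}\to1$ if $H^*\ne1/2$ and $NL^{-\theta_c}\to\infty$. The same holds if $H^*=1/2$ and $\sqrt N\log N/|\log\varepsilon|\to\infty$.*

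*Proof.* **Case $H^*>1/2$.** The Rosenblatt fluctuations of the quadratic variation hide its bias. Compensating them is an idea of Tudor and Viens [21]; we do it by Richardson extrapolation over several lags.

The exponents $1$ and $2-pa$, $0\le p<m$, are distinct. Generalized Vandermonde matrices are invertible, so there are $w_1,\dots,w_{m+1}$ with

$$\sum_kw_kk=1,\qquad\sum_kw_kk^{2-pa}=0\quad(0\le p<m).$$

Put

$$Q_j(x)=\sum_kw_k\big[(x_{j+1}+\dots+x_{j+k})^2-Ck^{2H^*}\big],\qquad S=N^{-1/2}\sum_{j=0}^{N-m-1}Q_j.$$

By scaling, $w=\sum_kw_k1_{[0,k]^2}$ satisfies $\iint w(s,t)|s-t|^{-pa}\,ds\,dt=0$ for $0\le p<m$.

The sequence $Q_j(\bar F)$ is stationary and centred. Each diagram in its covariance at lag $j$ has $p<m$ edges within each of the two pairs of vertices, and $2(m-p)$ edges between the pairs. For large $j$ it contributes a multiple of

$$j^{-2(m-p)a}\int w(s,t)\,w(s',t')\,|s-t|^{-pa}|s'-t'|^{-pa}\big(1+O(1/j)\big)=O(j^{-1-2a}).$$

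Thus $\mathbb ES(\bar F)^2\lesssim1$.

By (2.1), the function $e(t)=\rho(t)^m-\kappa^m|t|^{-ma}$ is integrable. Dominated convergence gives

$$\mathbb EQ_j(F)=m!\,L^{-\beta}\sum_kw_k\int\big(k-|t|/L\big)_+e(t)\,dt=m!\,L^{-\beta}\Big(\int e+o(1)\Big).$$

Since $m\ge2$, Jensen's inequality applied to (2.1) is strict. Therefore

$$\int e<\frac{\kappa^m}2\int e^{-|u|}\int\big(|t-u|^{-ma}-|t|^{-ma}\big)dt\,du=0 .$$

Fubini's theorem applies because the inner integrand has $L^1$ norm $K|u|^{1-ma}$. Hence $|\mathbb ES(F)|\asymp\sqrt NL^{-\beta}\to\infty$.

**Case $H^*\le1/2$.** Write $\hat x=x/\sqrt C$. The variables $\bar F_i/\sqrt C$ are independent standard Gaussians, so all the statistics below have bounded second moment under the limit law. We have

$$\mathbb EF_1^2=\frac{m!\,L}{n^2}\int\big(1-|t|/L\big)_+\rho(t)^m\,dt.\tag{3.1}$$

*Variance.* Take $S=N^{-1/2}\sum_iH_2(\hat x_i)$. If $H^*=1/2$, then (2.1) and (3.1) give

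$$C-\mathbb EF_1^2=\frac{C\log N+O(1)}{|\log\varepsilon|},\tag{3.2}$$

which settles that case. If $H^*<1/2$ and $\beta<1$, then $a<1$ and $C-\mathbb EF_1^2\gtrsim L^{-\beta}$. So $|\mathbb ES(F)|\gtrsim\sqrt NL^{-\beta}$.

*Skewness and kurtosis.* Let $H^*<1/2$. For integers $q_j\ge1$ and $t_{k+1}=t_1$,

$$\int_{[0,L]^k}\prod_{j=1}^k\rho(t_j-t_{j+1})^{q_j}\,dt\gtrsim L.\tag{3.3}$$

For $a\le1$ this holds because $\rho>0$. For $a>1$, the left side divided by $L$ converges to $(2\pi)^{-1}\int\prod_j\widehat{\rho^{q_j}}>0$.

If $m$ is even, (W6) and (3.3) give $\mathbb EH_3(\hat F_1)\gtrsim L^{-1/2}$. For any $m$, write $F_1=I_m(f)$. The mean of $H_4(\hat F_1)$ is at least the fourth cumulant of $\hat F_1$. By [15, Lemma 5.2.4] and (3.3), this cumulant is $\gtrsim\|f\otimes_1f\|^2\gtrsim L^{-1}$. So $S=N^{-1/2}\sum_iH_{2+\pi_m}(\hat x_i)$ has $\mathbb ES(F)\gtrsim\sqrt NL^{-\pi_m/2}$.

*Hidden volatility.* Let $H^*<1/2$ and $a<1/2$, so that all diagrams are positive. The diagram with $m-1$ edges within each pair and two edges across gives $\operatorname{Cov}(F_i^2,F_j^2)\gtrsim(L|i-j|)^{-2a}$ for $i\ne j$. Take

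$$S=(NR)^{-1/2}\sum_{0<j-i\le R}H_2(\hat x_i)H_2(\hat x_j).\tag{3.4}$$

Then $\mathbb ES(F)\gtrsim\sqrt{NR}\,(LR)^{-2a}$. The better of $R=1$ and $R=N$ gives $N^\gamma L^{-2a}$.

If $\theta_c=\pi_m$, the second test applies. Otherwise $\theta_c<2$. Then either $\theta_c=2\beta$ with $\beta<1$, or $\theta_c=2a/\gamma$ with $a<1/2$, and the first or the third test applies. Lemma 3.1 concludes the proof. ∎

## 4 Equivalence under subsampling: Hermite limits

**Theorem 4.1.** *If $G=H_m$ and $H^*>1/2$, then $d_{\varepsilon,\delta}\lesssim\sqrt N\,L^{-\beta}$.*

*Proof.* We fix $N$ and vary $L$. Let $\xi_t=L^{a/2}Y_{Lt}$ and $H_m(x;v)=v^{m/2}H_m(x/\sqrt v)$. Then

$$F_i=\int_{i-1}^iH_m(\xi_t;L^a)\,dt .$$

By (2.1), the covariance of $\xi$ is $\frac\kappa2\int Le^{-L|u|}|t-u|^{-a}du$. Applying $L\partial_L$ to it gives $L^a\dot\rho(Lt)$, where

$$\dot\rho(t):=\frac\kappa2\int(1-|u|)e^{-|u|}\,|t-u|^{-a}\,du .$$

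The weight $(1-|u|)e^{-|u|}$ is even and has integral zero. By Taylor's formula, $|\dot\rho(t)|\lesssim\langle t\rangle^{-a-2}$. Thus $\dot\rho$ is integrable, although $\rho$ is not.

Now apply (W5). The terms containing first derivatives of $\phi$ cancel, because $(\partial_v+\frac12\partial_x^2)H_m(x;v)=0$. What remains is

$$L\partial_L\mathbb E\phi(F)=\sum_{i,j}\mathbb E[A_{ij}\,\partial_i\partial_j\phi(F)],\tag{4.1}$$

$$A_{ij}=\frac{1}{2L^{2H^*}}\int_{\Delta_i}\int_{\Delta_j}\dot\rho(s-t)\,G'(Y_s)G'(Y_t)\,dt\,ds .$$

Minkowski's inequality gives $\sum_j\|A_{ij}\|_2\lesssim L^{1-2H^*}\|\dot\rho\|_{L^1}\lesssim L^{-\beta}$. By (2.3), the right side of (4.1) equals

$$\mathbb E\Big[\phi(F)\sum_iT_i\Big(\sum_jT_jA_{ij}\Big)\Big].$$

By (W1) and (2.3), $\|\sum_jT_jA_{ij}\|_{1,4}\lesssim L^{-\beta}$. So (2.4) yields $|L\partial_L\mathbb E\phi(F)|\lesssim\sqrt NL^{-\beta}$. Since $F\Rightarrow\bar F$ as $L\to\infty$, integrating from $L$ to $\infty$ proves the theorem. ∎

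## 5 Equivalence under subsampling: Wiener limits

Let $b=\min\{\frac12,a,\beta\}$.

**Theorem 5.1.** *Let $G=H_m$. If $H^*<1/2$, then*

$$d_{\varepsilon,\delta}\lessapprox\sqrt N\big(L^{-\beta}+L^{-\pi_m/2}\big)+N^\gamma L^{-2b}.$$

*If $H^*=1/2$, then $d_{\varepsilon,\delta}\lesssim\sqrt N\log(2N)/|\log\varepsilon|$.*

We may assume $N\le L^2$ in the first case and $N\le L$ in the second, as the bounds are otherwise trivial. Let $F^\perp$ consist of $N$ independent copies of $F_1=I_m(f)$. We compare both $\bar F$ and $F$ with $F^\perp$.

The noise shared between sampling intervals is sorted by scale through the decreasing sets

$$\mathcal S_0=\mathcal Z\setminus\bigcup_{i\in\mathbb Z}\mathcal Z(\Delta_i),\qquad\mathcal S_j=\{z:|J(z)|>2^jL\}\quad(j\ge1).$$

Put $\omega=\max_{1\le q<m}\|f\otimes_qf\|$ and $\rho_j(s,t)=\int_{\mathcal S_j}|k_sk_t|$, and define

$$\mu_j=n^{-2}\iint_{\Delta_1^2}\rho_j^m,\qquad\nu_j=n^{-2}\iint_{\Delta_1^2}\rho_j(s,t)\,\langle s-t\rangle^{-(m-1)a}.$$

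The next two lemmas are proved in Appendix B. Bounds like the first one in Lemma 5.3 go back to [5].

**Lemma 5.2.** *If $H^*<1/2$, then*

$$|\mathbb EF_1^2-C|+|\mathbb EF_1^3|\lessapprox L^{-\beta}+L^{-\pi_m/2},$$

$$\omega\lessapprox L^{-b},\qquad\mu_j\lessapprox2^{-j}L^{-(\beta\wedge1)},\qquad\nu_j\lessapprox2^{-ja}L^{-b}.$$

*If $H^*=1/2$, then $|\mathbb EF_1^3|$, $\omega$, $2^j\mu_j$ and $2^{ja}\nu_j$ are all $\lesssim1/\log L$.*

**Lemma 5.3.** *Let $\Gamma$ and $\Gamma'$ be the operators of (W4) associated with $F_1$. Then $\|\Gamma^3F_1\|_2\lesssim\omega^2$. For $U$ in the chaos of order $m-1$, we have $\|\Gamma'\Gamma'U\|_2\lesssim\omega\|U\|_2$.*

### 5.1 A single increment

**Proposition 5.4.** $d_{TV}(F^\perp,\bar F)\lesssim\sqrt N\big(|\mathbb EF_1^2-C|+|\mathbb EF_1^3|+\omega^2\big)$.

*Proof.* Apply (W4) three times, using $\mathbb E\Gamma F_1=\mathbb EF_1^2$ and $\mathbb E\Gamma^2F_1=\frac12\mathbb EF_1^3$. Then apply (2.3). This gives

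$$\mathbb E[F_1g(F_1)-Cg'(F_1)]=\mathbb E[\Xi\,g(F_1)],$$

$$\Xi=(\mathbb EF_1^2-C)\,T_11+\tfrac12(\mathbb EF_1^3)\,T_1^21+T_1^3\,\Gamma^3F_1 .$$

Hence $F_1$ has an absolutely continuous density $p$, with $Cp'(x)/p(x)+x=\mathbb E[\Xi\mid F_1=x]$. By the Gaussian logarithmic Sobolev inequality, its relative entropy with respect to the centred normal law of variance $C$ is at most $\|\Xi\|_2^2/(2C)$.

Relative entropy is additive over products, so Pinsker's inequality gives $d_{TV}(F^\perp,\bar F)\lesssim\sqrt N\|\Xi\|_2$. We conclude by (2.3), (W1) and Lemma 5.3. ∎

### 5.2 Removing the dependence

**Proposition 5.5.** $\displaystyle d_{TV}(F,F^\perp)\lesssim\sum_{j\ge0}\sqrt{N(N\wedge2^j)}\,\big(\mu_j+\nu_j^2+\nu_j\omega^2\big)$.

*Proof.* **Step 1: interpolation.** Let $W^0,\dots,W^N$ be independent white noises. For $\chi:\mathcal Z\to[0,1]$ vanishing outside $\mathcal S_0$, put

$$Y^i_t=W^0(\sqrt\chi\,k_t)+W^i(\sqrt{1-\chi}\,k_t),\qquad F_i^\chi=\frac1n\int_{\Delta_i}G(Y^i_t)\,dt .$$

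Each $Y^i$ has the law of $Y$. Distinct ones have cross-covariance $\rho_\chi(s,t)=\int\chi k_sk_t$.

For $\chi=1_{\mathcal S_0}$, the vector $F^\chi$ has the law of $F$. For $\chi=1_{\mathcal S_j}$, it converges in law to $F^\perp$ as $j\to\infty$. So it suffices to bound the distance between consecutive values of $j$.

Fix $j$ and take $\chi=1_{\mathcal S_{j+1}}+u1_{\mathcal S_j\setminus\mathcal S_{j+1}}$ with $u\in[0,1]$. By (W5),

$$\partial_u\mathbb E\phi(F^\chi)=\sum_{i<l}\int_{\mathcal S_j\setminus\mathcal S_{j+1}}\mathbb E\big[U_i(z)U_l(z)\,\partial_i\partial_l\phi(F^\chi)\big]dz,\tag{5.1}$$

where $U_i(z)=n^{-1}\int_{\Delta_i}G'(Y^i_t)k_t(z)\,dt$ lies in the chaos of order $m-1$.

**Step 2: conditional integration by parts.** Fix $i$ and $z$, write $U=U_i(z)$, and freeze $W^0$. Two applications of (W4) give

$$\mathbb E'[Ug'(F_i^\chi)]=\sum_{k=1}^3\mathbb E'[B_k\,g^{(k)}(F_i^\chi)],$$

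$$B_1=\mathbb E'U,\qquad B_2=\operatorname{Cov}'(U,F_i^\chi),\qquad B_3=\Gamma'\Gamma'U .$$

The map $h\mapsto(\sqrt\chi h,\sqrt{1-\chi}h)$ is an isometry, so Lemmas 2.2 and 5.3 apply to $F_i^\chi$ with unchanged constants. Since $\chi=0$ on $\mathcal Z(\Delta_i)$, the operator $T_i$ differentiates in $W^i$ only, and (2.3) holds conditionally on $W^0$. Thus $\Theta_i(z)=\sum_{k=1}^3T_i^kB_k$ satisfies

$$\mathbb E'[U_i(z)g'(F_i^\chi)]=\mathbb E'[\Theta_i(z)g(F_i^\chi)]\qquad(g\in C_b^\infty).\tag{5.2}$$

Taking $g=1$ shows that $\mathbb E'\Theta_i(z)=0$.

**Step 3: size of the weights.** The chaos isometry and $|\rho_\chi|\le\rho_j$ give

$$\int_{\mathcal S_j}\|U\|_2^2\,dz\lesssim\nu_j,\qquad\int_{\mathcal S_j}\|B_1\|_2^2\,dz\lesssim\mu_j .$$

Let $F^\circ$ be the part of $F_i^\chi$ with all $m$ legs on $W^i$. It is conditionally orthogonal to $U$, which has degree $m-1$. Moreover, by (2.2),

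$$\|F_i^\chi-F^\circ\|_2^2=\frac{m!}{n^2}\iint_{\Delta_i^2}\big[\rho^m-(\rho-\rho_\chi)^m\big]\lesssim\nu_j .$$

Hölder's inequality and (W1) now give $\|B_2\|_2\lesssim\nu_j^{1/2}\|U\|_2$. Lemma 5.3 gives $\|B_3\|_2\lesssim\omega\|U\|_2$. By (2.3) and (W1),

$$\int_{\mathcal S_j}\|\Theta_i(z)\|_4^2\,dz\lesssim\mu_j+\nu_j^2+\nu_j\omega^2 .\tag{5.3}$$

**Step 4: orthogonality.** Apply (5.2) first in $W^i$ and then in $W^l$. The right side of (5.1) becomes $\mathbb E[\phi(F^\chi)\sum_{i<l}\Xi_{il}]$, where

$$\Xi_{il}=\int_{\mathcal S_j\setminus\mathcal S_{j+1}}\Theta_i(z)\Theta_l(z)\,dz .$$

Given $W^0$, the $\Theta_i$ are independent and centred. The $\Xi_{il}$ are therefore pairwise orthogonal in $L^2$.

Also, $\Theta_i(z)=0$ unless $J(z)$ meets $\Delta_i$, so $\Xi_{il}=0$ for $l-i>2^{j+1}+1$. This leaves $O(N(N\wedge2^j))$ terms, each with $L^2$ norm bounded by the right side of (5.3). Integrating in $u$ and summing over $j$ proves the proposition. ∎

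*Proof of Theorem 5.1.* Let $H^*<1/2$. For $c>0$ we have $\sum_j\sqrt{N\wedge2^j}\,2^{-jc}\lessapprox N^{(1/2-c)_+}$. Proposition 5.5 and Lemma 5.2 therefore give

$$d_{TV}(F,F^\perp)\lessapprox\sqrt NL^{-(\beta\wedge1)}+N^\gamma L^{-2b}+N^{\frac12\vee(1-a)}L^{-3b}.$$

Considering $a\le\frac14$ and $a\ge\frac14$ separately shows that $\frac12\vee(1-a)\le\frac32\gamma$. So the last term is at most $(N^\gamma L^{-2b})^{3/2}$, and it can be dropped because $d_{TV}\le1$. Adding Proposition 5.4 gives the claim.

If $H^*=1/2$, Proposition 5.5 gives the bound $\sqrt N/\log L+N/\log^2L$, whose second term can be dropped for the same reason. We conclude by Proposition 5.4 and (3.2). ∎

*Proof of Theorem 1.1.* By Theorems 3.2, 4.1 and 5.1, it only remains to check that $\theta<\theta_c$ implies $\theta\gamma<2b$ when $H^*<1/2$. If $b=a$, this is the condition $\theta<2a/\gamma$. If $b=\beta$, it follows from $\gamma\le1$ and $\theta<2\beta$. If $b=\frac12$, then $\gamma=\frac12$ and $\theta<2$. ∎

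## 6 General polynomial nonlinearities

In applications $G$ is unknown, so one wants a rate that is safe for every nonlinearity of a given rank. Define

$$\theta_u=\begin{cases}\min\{2\beta,\ a\},&H^*>1/2,\\[2pt]\min\Big\{2\beta,\ 1,\ \dfrac a{\frac12\vee(1-a)}\Big\},&H^*<1/2.\end{cases}$$

**Theorem 6.1.** *Let $H^*\ne1/2$, $L\to\infty$ and $N\asymp L^\theta$. If $\theta<\theta_u$, then $d_{\varepsilon,\delta}\to0$ for every polynomial $G$ of Hermite rank $m$. If $H^*<1/2$ and $\theta>\theta_u$, then $d_{\varepsilon,\delta}\to1$ for $G=H_m+H_{m+1}$.*

In particular, the critical rate is not determined by $H$ and the Hermite rank alone. We do not claim that $\theta_u$ is optimal for Hermite limits.

*Proof.* Write $F_i=\sum_qc_qF_i^{(q)}$, where $F_1^{(q)}=I_q(f_q)$.

**Case $H^*>1/2$.** Now $F_i^{(q)}=L^{-(q-m)a/2}\int_{i-1}^iH_q(\xi_t;L^a)\,dt$. The $A_{ij}$ in (4.1) obey the same bound as before, but there is an extra term

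$$\sum_i\mathbb E[A_i\,\partial_i\phi(F)],\qquad A_i=-\frac a2\sum_{q>m}(q-m)c_qF_i^{(q)}.$$

Apply (W4) to the noise on $\mathcal Z(\Delta_i)$. The $i$-th summand becomes

$$\mathbb E\big[(\mathbb E'A_i)\,\partial_i\phi(F)+(\Gamma'A_i)\,\partial_i^2\phi(F)\big].$$

By (B.1) below, $\|\mathbb E'A_i\|_2^2\lesssim n^{-2}\iint_{\Delta_1^2}\rho_0^{m+1}\lesssim L^{-a}$.

For $q>m$ we have $\|F_i^{(q)}\|_2^2\lessapprox L^{-(a\wedge\beta)}$. So these components of $F_i$ contribute $\lessapprox L^{-(a\wedge\beta)}$ to $\|\Gamma'A_i\|_2$. The component $F_i^{(m)}$ contributes contractions along $p$ legs, $1\le p\le m$. By (2.2), their squared norms are at most a constant times

$$n^{-4}\int_{\Delta_1^4}\langle t_1-t_2\rangle^{-pa}\langle t_2-t_3\rangle^{-(m+1-p)a}\langle t_3-t_4\rangle^{-pa}\langle t_4-t_1\rangle^{-(m-p)a}\,dt .$$

Each decay exponent is below $1$, and their sum $(2m+1)a$ is below $3$. The corresponding homogeneous integral converges, and scaling bounds the display by $KL^{-a}$.

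Using (2.3) and (2.4) as in Section 4, we obtain $d_{\varepsilon,\delta}\lessapprox\sqrt N(L^{-\beta}+L^{-a/2})$.

**Case $H^*<1/2$.** Let $\omega$ be the largest of the norms $\|f_q\otimes_pf_q\|$, $1\le p<q$. Lemma 5.2, applied to each $q$, gives $\omega\lessapprox L^{-b}$ and $|\mathbb EF_1^2-C|\lessapprox L^{-b}$.

The only new feature in the proof of Lemma 5.3 is that $f_q$ can *absorb* all the legs of some $f_p$ with $p<q$. As $\langle t\rangle^{-pa}$ is integrable, the result has the form $L^{-1}\int_{\Delta_1}c(t)k_t^{\otimes(q-p)}dt$ with $c$ bounded, up to projections on the legs. Its norm is $\lessapprox\tau:=L^{-(a\wedge1)/2}$. Absorbing two kernels gives a prefactor $L^{-3/2}$, and hence a norm $\lesssim L^{-1/2}$. With rules (a)–(c) of Appendix B, we obtain the following.

- Two adjacent kernels contract to norm $\lessapprox\omega+\tau$. So $\|\Gamma'\Gamma'U\|_2\lessapprox(\omega+\tau)\|U\|_2$ for $U$ of order $m-1$.
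- In $\Gamma^3F_1$, a graph with two disjoint edges gives $(\omega+\tau)^2$. In a star, either two leaves are absorbed or rule (b) applies to two leaves. So $\|\Gamma^3F_1\|_2\lessapprox L^{-b}$.
- A diagram of $\mathbb EF_1^3$ is a triangle, where rule (a) applies, or a path with both ends absorbed. So $|\mathbb EF_1^3|\lessapprox L^{-b}$.

The proof of Proposition 5.4 therefore gives $d_{TV}(F^\perp,\bar F)\lessapprox\sqrt NL^{-b}$.

In Proposition 5.5, split $U$ into its component of order $m-1$ and a remainder $\tilde U$. Treat the former as before, with $F^\circ$ the sum over $q$ of the parts with all legs on $W^i$. The latter contributes $T_i\tilde U$ to $\Theta_i$, and by (B.1),

$$\int_{\mathcal S_j}\|\tilde U\|_2^2\,dz\lesssim L^{-1}\iint_{\Delta_1^2}\rho_j(s,t)\langle s-t\rangle^{-ma}\lessapprox2^{-ja}\tau^2 .$$

Thus (5.3) acquires one additional term, which is $\lessapprox2^{-ja}\tau^2$. Altogether,

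$$d_{\varepsilon,\delta}\lessapprox\sqrt NL^{-b}+N^\gamma L^{-2b}+N^{\frac12\vee(1-a)}L^{-(a\wedge1)}.$$

Since $\theta_u\le2b$, this tends to zero for $\theta<\theta_u$.

**Optimality.** Let $G=H_m+H_{m+1}$ and $H^*<1/2$. If $\beta<1$, the variance defects of the two terms have the same sign, and the first test of Section 3 works for $\theta>2\beta$.

Every diagram in $\sqrt L\,\mathbb EF_1^3$ is nonnegative if $a\le1$, and has a nonnegative limit if $a>1$. One of $m,m+1$ is even, so (3.3) gives $\mathbb EF_1^3\gtrsim L^{-1/2}$. The skewness test works for $\theta>1$.

The third constraint matters only if $a<1/2$. In that case, the diagram with $m$ edges within each pair and one edge across gives $\operatorname{Cov}(F_i^2,F_j^2)\gtrsim(L|i-j|)^{-a}$. The statistic (3.4) with $R=N$ then has mean $\gtrsim N^{1-a}L^{-a}$. ∎

## 7 Application to 1d fluctuation problems

Consider the random ODE and its effective equation

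$$\dot x^\varepsilon_t=h(x^\varepsilon_t)\,g(Y_{t/\varepsilon})+\sigma(x_t^\varepsilon)\,\dot X^\varepsilon_t,\qquad dx_t=\bar g\,h(x_t)\,dt+\sigma(x_t)\circ dX_t,$$

started from the same deterministic point. Here $\bar g=\mathbb Eg(Y_0)$, and the integral is of Stratonovich or Young type. The case $\sigma=1$ is the model of [1, Section 7].

**Theorem 7.1.** *Let $H^*\neq1/2$, let $h,g,\sigma\in C_b^4$ with $\inf\sigma>0$, and let $g$ be constant if $H^*>1/2$. Let $\delta\asymp\varepsilon^\alpha$ with $\alpha\in(0,1)$. Then, for some $c>0$,*

$$d_{TV}\big((x^\varepsilon_{i\delta})_{i\le N},(x_{i\delta})_{i\le N}\big)=d_{\varepsilon,\delta}+O(\varepsilon^c),$$

*uniformly over classes on which the $C_b^4$ norms and $1/\inf\sigma$ are bounded.*

Theorems 1.1 and 6.1 thus hold for these equations with the same exponents. Below the threshold, the multiscale and homogenized experiments, indexed by $(h,\sigma)$ in such a class, are asymptotically equivalent in the sense of Le Cam.

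*Proof.* **Step 1: reduction.** Applying a primitive of $1/\sigma$ to the data, we may assume that $\sigma=1$. Let $t_i=i\delta$. The map

$$(x_{t_i})_i\mapsto\Big(\delta^{-H'}\big[x_{t_i}-x_{t_{i-1}}-\delta\bar gh(x_{t_{i-1}})\big]\Big)_i$$

is a bijection. It sends the two samples to $F+R$ and $\bar F+\bar R$, where

$$R_i=\delta^{-H'}\int_{t_{i-1}}^{t_i}\Big[\big(h(x^\varepsilon_s)-h(x^\varepsilon_{t_{i-1}})\big)g(Y_{s/\varepsilon})+h(x^\varepsilon_{t_{i-1}})\big(g(Y_{s/\varepsilon})-\bar g\big)\Big]ds .$$

By (W1), $\|X^\varepsilon_t-X^\varepsilon_s\|_{2,p}\lesssim|t-s|^{H'}$. Gronwall's lemma, applied to $Dx^\varepsilon$ and $D^2x^\varepsilon$, gives $\|x_t^\varepsilon\|_{2,p}\lesssim1$. Hence $\|x^\varepsilon_t-x^\varepsilon_s\|_{2,p}\lesssim|t-s|^{H'}$, and the first part of $R_i$ is $O(\delta)$ in $\|\cdot\|_{2,p}$.

The second part is present only if $H'=1/2$. The first two derivatives of $L^{-1}\int_{\Delta_i}(g(Y_t)-\bar g)\,dt$ have squared norms at most $KL^{-2}\iint_{\Delta_i^2}|\rho|\lesssim L^{-a/2}$. By the Gaussian Poincaré inequality in $L^p$, the second part is $O(\delta^{1/2}L^{-a/4})$.

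Let $\varrho=|R|+\|DR\|+\|D^2R\|$, with Hilbert–Schmidt norms. We have shown that $\|\varrho\|_8\lesssim N^{-1/2}+L^{-a/4}$.

**Step 2: removing $R$.** Let $\Lambda=1+\max_j(\|V_j\|+\|DV_j\|)$. Lemma 2.2 gives $\|\Lambda\|_8\lesssim N^{1/p}$ for every $p\ge8$. As the $V_j$ have disjoint supports, the matrix $A_{ij}=\langle DR_i,V_j\rangle$ satisfies $\|A\|+\|DA\|\lesssim\Lambda\varrho$ in Hilbert–Schmidt norm.

Let $\zeta\in[0,1]$ be a smooth function of $\|A\|^2$, equal to $1$ for $\|A\|\le\frac14$ and to $0$ for $\|A\|\ge\frac12$. For $t\in[0,1]$, put

$$u_t=\zeta\sum_j\big((\mathrm{Id}+tA)^{-1}R\big)_jV_j .$$

Then $\langle D(F_i+tR_i),u_t\rangle=\zeta R_i$, so that

$$\partial_t\mathbb E[\zeta\,\phi(F+tR)]=\mathbb E[\phi(F+tR)\,D^*u_t].$$

The product rule gives $\|u_t\|+\|Du_t\|\lesssim\Lambda\varrho+(\Lambda\varrho)^2$. Also, $\mathbb P(\zeta\ne1)\lesssim\mathbb E(\Lambda\varrho)^2$. Using (W2) and $d_{TV}\le1$, we get

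$$d_{TV}(F+R,F)\lesssim\|\Lambda\varrho\|_4\lesssim N^{1/p}\big(N^{-1/2}+L^{-a/4}\big)$$

for every $N$ and all $L\ge L_0(p)$.

**Step 3: conclusion.** Let $L\to\infty$ with $N$ fixed. The pair $(X^\varepsilon,\int_0^\cdot g(Y_{s/\varepsilon})ds)$ converges weakly to $(X,\bar gt)$, and its second component is uniformly Lipschitz. The solution depends continuously on such pairs, so $F+R\Rightarrow\bar F+\bar R$. By lower semicontinuity, $d_{TV}(\bar F+\bar R,\bar F)\lesssim N^{1/p-1/2}$. Taking $p$ large and using the triangle inequality proves the theorem. ∎

## Appendix A. Proof of Lemma 2.2

By stationarity, (W1) and the chain rule, it suffices to bound the negative moments of $Q=\|1_{\mathcal Z(\Delta_1)}DF_1\|^2$. Negative moments of the full derivative near a Gaussian limit are studied in [13]. Here we argue directly by conditional independence.

Cut $\Delta_1$ into a fixed number $R$ of equal intervals $P_1,\dots,P_R$. Constants may depend on $R$. Let $\mathcal G$ be generated by the noise outside $\bigcup_l\mathcal Z(P_l)$, and put

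$$Q_l=\|1_{\mathcal Z(P_l)}DF_1\|^2,\qquad\Sigma_l=\operatorname{Var}\Big(\frac1n\int_{P_l}G(Y_t)\,dt\ \Big|\ \mathcal G\Big).$$

Given $\mathcal G$, the variable $Q_l$ is a polynomial of degree at most $2M$ in the noise on $\mathcal Z(P_l)$. So the $Q_l$ are conditionally independent. Poincaré's inequality gives $\mathbb E[Q_l\mid\mathcal G]\ge\Sigma_l$. Since $Q\ge\sum_lQ_l$, (W3) yields

$$\mathbb P(Q\le\eta)\lesssim\eta^{R/(2M)}\ \mathbb E\prod_l\Sigma_l^{-1/(2M)}.$$

As $R$ is arbitrary, it remains to bound all negative moments of $\Sigma_l$.

Write $P=P_l$ and $\rho_P(s,t)=\int_{\mathcal Z(P)}k_sk_t$. The part of $n^{-1}\int_PH_q(Y_t)\,dt$ with all legs in $\mathcal Z(P)$ has variance

$$v_q=q!\,n^{-2}\iint_{P^2}\rho_P^q .$$

Keeping only the highest conditional chaos gives $\Sigma_l\ge c_M^2v_M$, where $M$ is the degree of $G$.

**Case $H^*\le1/2$.** By (2.2),

$$|\rho^M-\rho_P^M|(s,t)\lesssim\langle\operatorname{dist}(s,\partial P)\rangle^{-a}\langle s-t\rangle^{-(m-1)a}.$$

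The integral of the right side over $P^2$ is $o(n^2)$, by the computation of $\nu_0$ in Appendix B. On the other hand, $\iint_{P^2}\rho^M\gtrsim n^2$. So $\Sigma_l\gtrsim1$ for large $L$.

**Case $H^*>1/2$.** Here $k_t\ge0$. Translate $P$ to $[0,T]$, where $T\ge16$. Consider

$$s,t\in[\tfrac7{16}T,\tfrac12T],\qquad x\in[\tfrac5{16}T,\tfrac38T],\qquad\ell\in[\tfrac14T,\tfrac12T],\qquad r\in[\tfrac12,1].$$

Then $z=(x,\ell,r)\in\mathcal Z(P)$ and $k_s(z)=k_t(z)\asymp T^{-1-a/2}$. Hence $\rho_P(s,t)\gtrsim L^{-a}$ for these $s,t$, and $v_q\gtrsim L^{-(q-m)a}$. In particular, $\Sigma_l\gtrsim L^{-(M-m)a}$ always.

The term of order $m$ alone has conditional variance at least $c_m^2v_m\gtrsim1$. The terms of higher order have $L^2$ norm $O(L^{-c})$ for some $c>0$. By the conditional triangle inequality, (W1) and Markov's inequality, $\mathbb P(\Sigma_l<c_m^2v_m/4)=O(L^{-p})$ for every $p$. Together with the deterministic lower bound, this controls all negative moments. ∎

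## Appendix B. Technical lemmas

*Proof of Lemma 5.2.* Let $d(s)=\operatorname{dist}(s,\partial\Delta_1)$. If $z\in\mathcal S_0$ and $s\in J(z)\cap\Delta_1$, then $|J(z)|\ge d(s)$. So, in every regime, (2.2) gives

$$\rho_j(s,t)\lesssim2^{-ja}\,\big\langle d(s)\vee d(t)\big\rangle^{-a}\qquad(s,t\in\Delta_1).\tag{B.1}$$

Consequently,

$$\mu_j\lesssim\frac{2^{-jma}}{n^2}\int_0^L\langle x\rangle^{1-ma}dx,\qquad\nu_j\lesssim\frac{2^{-ja}}{n^2}\int_0^L\langle x\rangle^{-a}dx\int_0^L\langle x\rangle^{-(m-1)a}dx .$$

Evaluating the integrals gives the stated bounds on $\mu_j$ and $\nu_j$, both for $ma>1$ and for $ma=1$.

Let $g_q(t)=\langle t\rangle^{-qa}1_{|t|\le L}$. Then $\|g_q\|_{1/x}\lessapprox L^{(x-qa)_+}$, and no logarithm is needed if $x\ne qa$. The quantity $\|f\otimes_qf\|^2$ is $n^{-4}$ times the integral in (3.3) with exponents $q,m-q,q,m-q$. By Young's inequality, for $x,y\in[\frac12,1]$ with $x+y=\frac32$,

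$$\|f\otimes_qf\|\lesssim\frac{\sqrt L}{n^2}\,\|g_q*g_{m-q}\|_2\le\frac{\sqrt L}{n^2}\,\|g_q\|_{1/x}\,\|g_{m-q}\|_{1/y}.$$

Suppose that $ma>1$. By symmetry, assume $q\le m-q$, and let $x$ be the point of $[\frac12,1]$ nearest to $qa$. Then

$$(x-qa)_++(y-(m-q)a)_+\le\max\{0,\tfrac12-a,\tfrac32-ma\}=\tfrac12-b,$$

so $\omega\lessapprox L^{-b}$. Formula (3.1) gives $|\mathbb EF_1^2-C|\lessapprox L^{-(\beta\wedge1)}$. The third moment vanishes for odd $m$. For even $m$, Young's inequality gives

$$|\mathbb EF_1^3|\lesssim L^{-1/2}\|g_{m/2}\|_{3/2}^3\lessapprox L^{-1/2}+L^{-3\beta/2}.$$

If $ma=1$, take $x=(1+qa)/2$. This gives $\omega\lesssim L/n^2\le1/\log L$, and $|\mathbb EF_1^3|\lesssim\|f\|\,\omega\lesssim\omega$. ∎

*Proof of Lemma 5.3.* Write $U=I_{m-1}(u)$. Split each leg into its frozen and unfrozen parts and use the product formula. Then $\Gamma'\Gamma'U$ and $\Gamma^3F_1$ are linear combinations of boundedly many multiple integrals, with bounded coefficients. Their kernels are obtained by contracting $u,f,f$, respectively $f,f,f,f$, along a connected loopless multigraph, after an orthogonal projection on each leg.

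For $1\le q<m$, regard $f$ as an operator from $q$ of its legs to the others. Its Schatten $4$-norm is $\|f\otimes_qf\|^{1/2}\le\omega^{1/2}$, and projections do not increase this norm. We obtain three rules.

- **(a)** Two copies of $f$ contracted along $1\le q<m$ legs have norm at most $\omega$, by Hölder's inequality for Schatten norms.
- **(b)** Contracting $1\le q<m$ legs of $f$ with any tensor multiplies the norm of that tensor by at most $\omega^{1/2}$.
- **(c)** Any contraction of two tensors has norm at most the product of their norms.

By connectedness, no two vertices share $m$ legs.

Consider $u,f,f$. If the two copies of $f$ are adjacent, use (a) and then (c). Otherwise both are adjacent to $u$, and we use (b) twice. Either way the norm is at most $\omega\|u\|$.

A connected graph on four vertices has two disjoint edges or is a star. In the first case, use (a) twice and then (c). In the second, use (a) on the centre and one leaf, and (b) on the other two leaves. Either way the norm is at most $\omega^2$. ∎
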